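# Delay Regions of Cooperative Cognitive Multiple Access with Arbitrary Coding: Exact for Ordered Networks, Within a Factor of Two in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest average delays achievable when $N$ users relay one another's packets to a common destination. The model has one transmitter per slot, memoryless broadcast erasures, Bernoulli arrivals and instantaneous public feedback. One user may be primary, in which case it keeps the channel until each of its packets has reached a better placed node. Admission, scheduling and multi-hop relaying may depend on the whole public history, and the secondary users may employ any network code. For ordered networks, where a better placed user is at least as likely to be heard close to the destination, we determine the delay region exactly at every load below capacity. It is a polyhedron with an explicit support function, and its vertices are attained by uncoded index policies. For an arbitrary network, the same policies are within a factor of two of every protocol, and this factor is sharp. If the users' expected transmission counts are distinct, the policies are also within an additive backlog that does not depend on the load. Finally, we exhibit an unordered network in which an XOR strictly reduces the weighted delay, although coding cannot increase its throughput.

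## I. Introduction

Relaying lets a secondary user (SU) shorten the busy periods of a primary user (PU), at the price of storing and forwarding the PU's packets. The effect on throughput is well understood. The effect on delay is harder to assess, because every admission and scheduling decision moves waiting time from one user to another.

Sadek, Liu and Ephremides [1] analyzed protocols that use a cognitive relay. Rong and Ephremides [2] obtained the stable throughput region of $N$ cooperating users and studied delay for two. For one PU and one SU, Ashour, El-Sherif, ElBatt and Mohamed [3] introduced an admission probability $p_a$ and a queue selection probability $p_q$, and computed both average delays. Their policy sometimes wastes slots, a concession made to keep the analysis tractable. It is optimized under a PU delay constraint in [4]. In [5], the PU delay is computed for many saturated SUs with statistically identical links. These works describe the delay tradeoff of particular protocols. They leave open what the best tradeoff is.

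Three other lines of work bear on that question.

- *Routing.* For a single packet, anypath routing is optimal [6], [7]. For many packets, backlog-aware versions are throughput optimal [8].
- *Scheduling.* If each packet's route is fixed in advance as a Markov chain, one obtains Klimov's problem, in which an index rule is optimal [9]–[12]. This theory does not settle our problem. Here the protocol also chooses which holder of a packet transmits, and such choices can destroy index optimality [13]. Moreover, a coded word belongs to no single packet.
- *Coding.* With feedback, routing attains the unicast capacity of an erasure network [14]. Nevertheless, coding can improve delay performance in networks with simultaneous transmissions, even for a single flow [15], [16].

In this paper, we bound the delays of all protocols at once, coded or not. The PU–SU pair of [3] is the case $N=2$ of our model, and a network without a PU is a cooperative multiple access system as in [2]. Our contributions are the following.

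1. We give a closed-form expression $\theta(\mathbf c)$ for the weighted backlog of an index policy in any network (Theorem 2).
2. We prove that in ordered networks no protocol does better. This determines the delay region for any number of users (Theorem 3). The same holds for unordered networks under an explicit load condition.
3. We prove that in any network, every protocol has weighted backlog at least $\theta(\mathbf c)/2$, and that the factor is sharp. When the expected transmission counts are distinct, we also obtain an additive gap independent of the load (Theorem 6).
4. We show that coding can strictly enlarge the delay region of an unordered network (Theorem 7).

The first item adapts known ideas, namely Whittle's quadratic value function [11] and integration over index levels as in [12]. To our knowledge the other three are new. Their main tool is a particle system that dominates every code. In this system one transmission may advance several packets, yet in an ordered network that extra freedom turns out to be worthless.

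Section II describes the model, and Section III analyzes the index policy. Section IV derives the delay region. Section V treats arbitrary networks. Section VI gives numerical values, and Section VII concludes.

## II. System Model

There are $N$ users and a destination, node $0$. At most one user, denoted by $p$, is a PU, and the others are SUs. If there is no PU, all terms that refer to $p$ are omitted.

In each slot at most one user sends an $L$-bit word, where $L\ge1$ is arbitrary. A word sent by user $j$ is received by a random set $R_j$ of nodes and is erased elsewhere. The law of $R_j$ is arbitrary but fixed, and each draw is independent of the past and of the arrivals. The PU does not listen, so $p\notin R_j$. Every user has a path to the destination.

Given a numbering of the users, let $M_j=\min(R_j\cup\{j\})$. We fix a numbering for which there are numbers $0=T_0<T_1\le\dots\le T_N$ with
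$$\mathbf E[T_j-T_{M_j}]=1,\qquad 1\le j\le N. \tag{1}$$
Thus $T_j\ge1$ is the mean absorption time at $0$ of the chain $i\mapsto M_i$ started at $j$. We call it the expected transmission count of user $j$.

The anypath algorithm [6], [7] always supplies such a numbering. Having numbered $0,\dots,j-1$, it gives number $j$ to the user for which the solution $T_j$ of (1) is smallest. This step leaves every other candidate value at least $T_j$, so the sequence is nondecreasing.

The network is **ordered** if
$$\mathbf P[M_j\le i]\ \ge\ \mathbf P[M_{j+1}\le i],\qquad 0\le i<j<N. \tag{2}$$
Under (2) the chain is stochastically monotone, so its mean absorption times are automatically nondecreasing. Every two-user network is ordered. So is a network of independent links along a ray from the destination, if link quality decreases with distance. Another example is a cluster of SUs with independent links, arbitrary uplink qualities and a common inter-user link quality.

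### A. Queueing Model

The system starts empty. At the end of each slot, user $u$ receives a new $L$-bit packet with probability $\lambda_u$, independently across users and slots. Users with $\lambda_u=0$ are pure relays, and we attach weights and delays only to the others. We assume
$$\rho=\sum_u\lambda_uT_u<1 .$$
As noted after Lemma 4, no protocol has finite delays when $\rho>1$.

The *public history* consists of a random seed and all past arrival instants, transmitters and reception sets. A packet is *delivered* once its payload is a function of the words received by the destination, given the public history. Let $B_u^t$ count the undelivered packets of user $u$ at the start of slot $t$. Following Little's law, the average delay of user $u$ is
$$D_u=\frac1{\lambda_u}\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbf E B_u^t .$$

### B. Cooperation Strategy

A *protocol* uses the public history to choose the transmitter and the function that the transmitter applies to its own payloads and received words. The only restriction is primary priority:

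> **(P)** The PU sends only its own packets, uncoded. It transmits in every slot in which one of its packets has not yet been received by any node $i<p$.

The PU may also transmit in other slots. Hence (P) allows every rule by which better placed SUs accept or refuse primary packets. In [3] the SU has the better uplink, so it is node $1$, and (P) holds for all $(p_q,p_a)$.

The **delay region** $\mathcal D$ consists of the vectors that are componentwise at least the delay vector of some protocol.

For an uncoded protocol, the *position* of a packet is the smallest node that holds it. Given weights $c_u>0$, the **index policy** operates as follows.

1. If a primary packet has position $p$, the PU sends it.
2. Otherwise, the policy selects a packet that maximizes $c_u/T_i$, where $u$ is its owner and $i$ is its position. Ties are broken by a fixed order of the pairs $(u,i)$.
3. Node $i$ sends the selected packet, whose position becomes $M_i$.

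As $\mathbf c$ varies, only finitely many policies arise. Let $\mathcal P$ be the convex hull of their delay vectors plus the nonnegative orthant. Since the seed can select among them, $\mathcal P\subseteq\mathcal D$.

## III. Average Delay of the Index Policy

We represent a packet by a *particle* $k=(w_k,i_k)$ with a weight and a position. We write $\tau_k=T_{i_k}$ and call $x_k=w_k/\tau_k$ its index. A primary packet at position $p$ is denoted by $\star$, and all other particles are *ordinary*. A particle that reaches $0$ disappears, and all its terms below are zero.

Let
$$\mu=\mathbf P[M_p<p],\qquad h_i=\mathbf P[M_p=i]/\mu,\qquad \rho_p=\lambda_p/\mu .$$
Ordinary particles are created with the following *entry types* $e$ and rates $\nu_e$:

- $(c_u,u)$ at rate $\lambda_u$, for each SU $u$;
- $(c_p,i)$ at rate $\lambda_ph_i$, for $1\le i<p$.

By (1), $\rho=\rho_p+\sum_e\nu_e\tau_e$. Define
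$$\rho(y)=\rho_p+\sum_{e:\,x_e>y}\nu_e\tau_e,\qquad \varphi(x)=\int_0^x\frac{dy}{1-\rho(y)} .$$
The function $\varphi$ is increasing, concave and piecewise linear, with slopes in $[1,1/(1-\rho)]$. From $\frac1{1-\rho(y)}=1+\frac{\rho(y)}{1-\rho(y)}$ we obtain
$$\varphi(x)=x+\rho_p\varphi(x)+\sum_e\nu_e\tau_e\,\varphi(x\wedge x_e), \tag{3}$$
where $\wedge$ denotes the minimum.

For ordinary particles of any positive weight, put
$$\psi_k=\tau_k\varphi(x_k),\qquad K(k,l)=\tau_k\tau_l\,\varphi(x_k\wedge x_l),$$
and define $g$ recursively by
$$g(w,0)=0,\qquad g(w,i)=\psi(w,i)+\mathbf E\,g(w,M_i). \tag{4}$$
By concavity of $\varphi$, the quantity $\psi(w,i)$ is nondecreasing in $i$. For the particle $\star$, put
$$K(\star,l)=K(l,\star)=\frac{\psi_l}{\mu}+\sum_{i=1}^{p-1}h_iK\big((c_p,i),l\big), \tag{5}$$
$$\psi_\star=\frac{c_p+\sum_e\nu_eK(\star,e)}{1-\rho_p},\qquad g_\star=\frac{\psi_\star}{\mu}+\sum_{i=1}^{p-1}h_i\,g(c_p,i). \tag{6}$$
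Here (5) is used first for ordinary $l$, and then for $l=\star$ once $\psi_\star$ is known.

A state $s$ is a finite multiset of particles, and $w(s)$ is its total weight. We first record how a drift bound controls the average cost. The lemma requires no stability assumption.

**Lemma 1.** Let $s^t$ start empty and use finitely many particle types, all of positive weight. Suppose that a bounded number of particles change in each slot. Let $H(s)$ be a sum of nonnegative terms over the particles of $s$ and strictly positive terms over its pairs. If
$$\mathbf E[H(s^{t+1})-H(s^t)\mid\text{past}]\ge\theta-w(s^t)$$
for all $t$, then $\frac1n\sum_{t<n}\mathbf E\,w(s^t)\ge\theta-O(n^{-1/2})$.

*Proof.* The increment $\Delta$ of $H$ is $O(1+|s|)$, so $\Delta^2\le C(1+H)$ for a constant $C$. Let $f(x)=x/(1+\varepsilon x)$ and $q=(1+\varepsilon H)^{-2}$. Then
$$f(H+\Delta)-f(H)=q\Big(\Delta-\frac{\varepsilon\Delta^2}{1+\varepsilon(H+\Delta)}\Big)\ge q(\Delta-\varepsilon\Delta^2).$$
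Since $\varepsilon Hq\le1-q$, it follows that
$$w-\theta+\mathbf E[f(H+\Delta)-f(H)\mid\text{past}]\ge(1-q)(w-\theta-C)-\varepsilon C .$$
Only finitely many states have $w<\theta+C$, and on them $1-q\le2\varepsilon H=O(\varepsilon)$. The right side is therefore at least $-C'\varepsilon$ in every state. Sum over $t<n$, use $0\le f\le1/\varepsilon$, and take $\varepsilon=n^{-1/2}$. ∎

**Theorem 2.** In any network with $\rho<1$, the index policy with weights $\mathbf c$ is stable and has $\sum_uc_u\lambda_uD_u=\theta(\mathbf c)$, where
$$\theta(\mathbf c)=\sum_u\lambda_u\big(c_u+g_{a_u}-\psi_{a_u}\big)+\sum_{u<v}\lambda_u\lambda_vK(a_u,a_v). \tag{7}$$
Here $a_u=(c_u,u)$ for an SU, and $a_p=\star$.

*Proof.* Equations (3), (5) and (6) give, for every particle $l$,
$$\sum_u\lambda_uK(a_u,l)=\rho_p\psi_l+\sum_e\nu_eK(e,l)=\psi_l-w_l. \tag{8}$$
Define
$$\Psi(s)=\sum_{k\in s}\psi_k,\qquad J(s)=\sum_{k\in s}g_k+\sum_{\{k,l\}\subseteq s}K(k,l),\qquad H=J-\Psi+w .$$
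Since $g_k\ge\psi_k$, the function $H$ has the form required by Lemma 1.

Let $s^-$ be the state after the transmission and before the arrivals. The mean of $H$ on the new arrivals alone is $\theta(\mathbf c)$. By (8), the mean of $H$ after the arrivals is therefore $J(s^-)+\theta(\mathbf c)$. Hence, for any rule that produces $s^-$ from $s=s^t$,
$$\mathbf E[H(s^{t+1})-H(s^t)\mid\text{past}]=\theta(\mathbf c)-w(s)+\sigma, \tag{9}$$
where the *slack* is
$$\sigma=\Psi(s)-\mathbf E[J(s)-J(s^-)] .$$

The index policy has $\sigma=0$. Indeed, serving $k$ lowers $g_k$ by $\psi_k$ on average. It also lowers each $K(k,l)$ by $\psi_l$ on average. For $k=\star$ this is (5). Otherwise $x_k\ge x_l$, so $K(k,l)=\tau_k\psi_l$ both before and after the move, and (1) applies.

The empty state is reachable from every state, so (9) and Foster's criterion give positive recurrence. Summing (9) and using $H\ge0$ bounds the average cost above by $\theta(\mathbf c)$. In particular, each user's average backlog converges to its finite stationary mean. Lemma 1 gives the reverse inequality. ∎

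## IV. Delay Region

**Theorem 3.** Let $\rho<1$, and suppose that at least one of the following holds:

- **(A)** the network is ordered;
- **(B)** $\rho\,T_{i-1}\le T_{i+1}-T_i$ for $2\le i<N$.

Then every protocol satisfies $\sum_uc_u\lambda_uD_u\ge\theta(\mathbf c)$ for all $\mathbf c>0$, and
$$\mathcal D=\mathcal P=\Big\{\mathbf D:\ \sum_uc_u\lambda_uD_u\ge\theta(\mathbf c)\ \text{ for all }\mathbf c>0\Big\}.$$

Condition (B) holds on a nontrivial interval of loads in every network whose $T_i$ are distinct.

The proof compares a given protocol with a particle system. Fix $\mathbf c$ and rank the users by weight, with heavier users ranked higher and ties broken arbitrarily. The **comparison system** has the same arrivals as the protocol. It does not move in idle slots. When the protocol lets $j$ transmit and $M_j=m$, it moves as follows.

1. If it contains a $\star$, one $\star$ moves to position $m$.
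2. Otherwise it performs a **cascade**. Among the particles in positions at most $j$, let $k_1$ have the largest position. Given $k_b$, let $k_{b+1}$ have the largest position among those particles in positions at most $j$ whose owners rank strictly above the owner of $k_b$. Ties go to the highest rank.

A cascade consists of particles $k_1,\dots,k_r$ with
$$j\ge i_1>\dots>i_r\ge1,\qquad w_1\le\dots\le w_r. \tag{10}$$
With $i_{r+1}=0$, particle $k_b$ moves to $i_b\wedge\max(i_{b+1},m)$. Thus each particle advances to the place of the next one, but not beyond $m$. This resembles the multiclass Hammersley–Aldous–Diaconis process [17].

In case 1 we necessarily have $j=p$. To see this, compare the number of $\star$'s with the number of primary packets not yet received below $p$. Both increase at primary arrivals. The second decreases by at most one per slot, and only when $j=p$ and $m<p$. In that event the first also decreases, unless it is zero. So the first never exceeds the second, and (P) forces $j=p$.

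**Lemma 4.** In every network and under every protocol, the comparison system satisfies $w(s^t)\le\sum_uc_uB_u^t$ on every sample path.

*Proof.* Let $A$ consist of the users at or above some rank. Let $d_i$ count the particles of these users in positions at most $i$, including those that have reached $0$.

In a cascade, the participating particles owned by $A$ form a final segment $k_b,\dots,k_r$. The particle $k_b$ is a farthest particle of $A$ in positions $1,\dots,j$, and the segment is empty only if there is no such particle. Together, these particles cross each cut between $i$ and $i+1$ with $m\le i<i_b$ exactly once. Hence
$$d_i\leftarrow\min(d_i+1,\ d_j)\qquad\text{for }m\le i<j, \tag{11}$$
and the other $d_i$ are unchanged. The move of a $\star$ also obeys (11) if $p\in A$, and changes nothing if $p\notin A$.

Now fix the public history and the payloads of users outside $A$. Let $\kappa_i$ be the number of values that the joint knowledge of nodes $0,\dots,i$ takes as the payloads of $A$ vary. We claim that $\kappa_i\le2^{Ld_i}$, by induction on time.

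An arrival at $u\in A$ multiplies $\kappa_i$ by at most $2^L$ for $i\ge u$, and adds one to the same $d_i$. A transmission by $j$ does not change $\kappa_i$ for $i<m$ or for $i\ge j$. For $m\le i<j$, the new knowledge is determined by the old knowledge and one word. It is also determined by the old knowledge of nodes $0,\dots,j$. The new $\kappa_i$ is therefore at most $\min(2^L\kappa_i,\kappa_j)$, which matches (11). If $j=p\notin A$, the word is a fixed payload and no $\kappa_i$ changes. This proves the claim.

Delivering $n$ packets of $A$ requires $\kappa_0\ge2^{Ln}$, so at most $d_0$ have been delivered. The backlog of $A$ is thus at least the number of its particles still present. Multiply these inequalities by the differences between consecutive weights, the last difference being the smallest weight, and add. ∎

In any slot, the sum $\sum_k\tau_k$ loses at most $T_j-T_{M_j}$, which has mean $1$, and gains $\rho$ on average. Lemma 4 therefore shows that the mean backlog of every protocol grows linearly when $\rho>1$.

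It remains to show that cascades have nonnegative slack. A lone particle $(w,i)$ moved by a transmission from $j\ge i$ has slack
$$F_{j,i}(w)=\psi(w,i)-\mathbf E\big[g(w,i)-g(w,M_j\wedge i)\big]. \tag{12}$$
By (4), $F_{i,i}=0$. Also $F_{j,i}(w)\to0$ as $w\to0$.

**Lemma 5.** Under (A) or (B), every move of the form (10), in any state without a $\star$, has $\sigma\ge0$.

*Proof.* Throughout, $\varphi$ is held fixed.

*Step 1: each $F_{j,i}$ is nondecreasing.* Fix $w$ and let $\chi(i)=\varphi'(w/T_i)$, using right derivatives, with $\chi(0)=0$. Then $\chi$ is nondecreasing, and $1\le\chi(i)\le1/(1-\rho)$ for $i\ge1$. By (4), the derivative $G(i)=\partial_wg(w,i)$ is the expected sum of $\chi$ along the chain $i\mapsto M_i$. Moreover,
$$F_{j,i}'(w)=\chi(i)-\mathbf E[G(i)-G(M_j\wedge i)]=\mathbf E\,G(M_j\wedge i)-\mathbf E\,G(M_i).$$

Under (A), the chain is monotone, so $G$ is nondecreasing. Since $M_j\wedge i$ is stochastically at least $M_i$, the last expression is nonnegative.

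Under (B), we use $G(i)\le\chi(i)T_i$ and $G(m)\ge T_m\ge(1-\rho)\chi(i)T_m$. For $m<i<j$ these give
$$G(i)-G(m)\le\chi(i)(T_i-T_m+\rho T_{i-1})\le\chi(i)(T_j-T_m).$$
By (1), $F'_{j,i}\ge0$ again. In both cases we conclude also that $F_{j,i}\ge0$.

*Step 2: adding a stationary particle $l$ cannot lower the slack.* The factor $\varphi((w_k/\tau_k)\wedge x_l)$ in $K(k,l)$ is at most $\varphi(x_l)$, and it does not decrease when $k$ advances. Hence $K(k,l)$ falls by at most $\psi_l$ times the fall in $\tau_k$. The falls in $\tau_k$ over the whole move add up to at most $T_j-T_{M_j}$. By (1), the pair terms containing $l$ lose at most $\psi_l$ on average, while $l$ adds $\psi_l$ to $\Psi$.

*Step 3: induction on $r$.* By Step 2, we may assume that the state consists of $k_1,\dots,k_r$ alone. The case $r=0$ is trivial, and $r=1$ follows from Step 1.

Let $r\ge2$. Lower $w_r$ to $w_{r-1}$ while keeping all moves the same. For either value of $w_r$, and both before and after the move, $k_r$ has the largest index or has disappeared. Thus $K(k_b,k_r)=\tau_{k_r}\psi_{k_b}$ for $b<r$, which does not involve $w_r$. The slack consequently decreases by exactly
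$$F_{j,i_r}(w_r)-F_{j,i_r}(w_{r-1})\ge0 .$$

The last two particles now have the same weight. Their final positions form the multiset $\{i_{r-1}\wedge m,\ i_r\}$. The move therefore produces the same state as the shorter move of $k_1,\dots,k_{r-1}$ with $k_r$ stationary. Its slack is nonnegative by induction and Step 2. ∎

*Proof of Theorem 3.* The comparison system has $\sigma=0$ when a $\star$ moves, and $\sigma=\Psi\ge0$ in idle slots. By Lemma 5, it has $\sigma\ge0$ in cascades. Equation (9) and Lemmas 1 and 4 give $\sum_uc_u\lambda_uD_u\ge\theta(\mathbf c)$.

Suppose a vector satisfies all these inequalities but lies outside the polyhedron $\mathcal P$. It can be strictly separated from $\mathcal P$ by nonnegative weights, and hence, after a small perturbation, by positive weights $\mathbf c$. Its weighted cost is then below that of every index policy, and so below $\theta(\mathbf c)$ by Theorem 2. This is a contradiction. Since $\mathcal P\subseteq\mathcal D$, the three sets coincide. ∎

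**Remark (signaling and decoding errors).** Suppose the payloads are independent and uniform, and each slot also carries $b$ public control bits, with $b$ fixed. These bits may depend on the payloads and may determine the transmitter. Let the backlog count the packets that the destination currently guesses wrongly. Then Theorem 3, and the lower bounds of Theorem 6 below, hold up to an error that vanishes as $L\to\infty$.

Indeed, restart the comparison system from empty every $n$ slots. Lemma 1 applies to each window. Condition on the seed, arrivals, channel outcomes, earlier payloads and payloads outside $A$. For each of the at most $2^{bn}$ control strings, the destination has at most $2^{Ld_0}$ possible views. The probability that this string occurs and a given set of $d_0+1$ new packets of $A$ is guessed correctly is therefore at most $2^{-L}$. By a union bound, Lemma 4 fails in a given slot with probability at most $N2^{(b+N)n-L}$. Let $L\to\infty$ and then $n\to\infty$.

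## V. Delay in Arbitrary Networks

Lemma 4 does not use (A) or (B). We now combine it with other potentials.

**Theorem 6.** Consider any network with $\rho<1$.

1. Every protocol has $\sum_uc_u\lambda_uD_u\ge\theta(\mathbf c)/2$. Hence $\mathcal P\subseteq\mathcal D\subseteq\frac12\mathcal P$.
2. No constant larger than $1/2$ is valid in part 1 for all networks.
3. If the $T_i$ are distinct, there is a constant $C_0$, depending only on the channels, such that every protocol has $\sum_uc_u\lambda_uD_u\ge\theta(\mathbf c)-C_0\max_uc_u$.

*Proof.* For parts 1 and 3, we charge a particle in proportion to its remaining work, as in the mean-busy-time relaxations of deterministic scheduling [18].

In the comparison system, let $z_k$ be the index that an ordinary particle had when it first became ordinary. Choose $\eta\ge0$ and numbers $\gamma_i\ge T_i$ with $\gamma_0=0$. Make the following replacements in the definitions of Section III, keeping $\varphi$ fixed:

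- replace $x_k$ by $z_k$ in $\psi$ and $K$;
- replace the cost $w_k$ by $z_k\tau_k$, which is at most $w_k$;
- replace $g_k$ by $\varphi(z_k)\gamma_{i_k}$;
- compute the terms for $\star$ from (5) and (6), and add $\eta/\mu$ to $g_\star$.

The values of $\psi$ and $K$ on entry types and on $\star$ are unchanged, and (8) still holds. Thus (9) holds for the modified quantities, with $\theta=\theta(\mathbf c)$ replaced by
$$\theta'=\theta+\rho_p\eta-\sum_e\nu_e\big(g_e-\varphi(x_e)\gamma_{i_e}\big). \tag{13}$$
Moving a $\star$ has slack $-\eta$. If all other moves have slack at least $-\eta$, Lemmas 1 and 4 give the lower bound $\theta'-\eta$.

In a state without a $\star$, put
$$W_y=\sum_{z_k>y}\tau_k,\qquad \beta_i=\gamma_i-\tfrac12T_i^2,\qquad \Gamma_y=\tfrac12W_y^2+\sum_{z_k>y}\beta_{i_k}.$$
The modified functions are then
$$\Psi=\int_0^\infty\frac{W_y\,dy}{1-\rho(y)},\qquad J=\int_0^\infty\frac{\Gamma_y\,dy}{1-\rho(y)}. \tag{14}$$

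*Part 1.* Take $\gamma_i=T_i(T_i+1)/2$ and $\eta=0$, so that $\Gamma_y=W_y(W_y+1)/2$. The fall in $W_y$ is nonnegative and has some mean $\delta\le1$. If $W_y>0$, then $W_y\ge1$, and by Jensen's inequality the mean fall in $\Gamma_y$ is at most
$$(W_y+\tfrac12)\delta-\tfrac12\delta^2\le W_y .$$
By (14), the slack is nonnegative.

Since $\psi$ does not increase along the chain, $g_e\le\tau_e\psi_e$. Hence (13) gives
$$\theta-\theta'\le\tfrac12\sum_e\nu_e(\tau_e-1)\psi_e .$$
The right side equals $\sum_e\nu_e(\varphi(x_e)\gamma_{i_e}-\psi_e)$. By (6) and (7) for the modified quantities, this is at most $\theta'$. Therefore $\theta'\ge\theta/2$. The inclusion $\mathcal D\subseteq\frac12\mathcal P$ follows by the separation argument of Theorem 3.

*Part 2.* Take no PU and a single source of weight $1$ and rate $\lambda=a/n$, where $0<a<1$ and $n$ is large. The source is always heard by exactly two relays. One reaches only the destination, with probability $1/(n-\frac12)$. The other starts a path of $n$ perfect links.

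The index policy uses the first relay. For a single source of weight $1$, we have $\psi(1,i)=1+\lambda T_i/(1-\rho)$ along its route. Thus (7) gives
$$\theta=\lambda\Big[1+\big(n-\tfrac12\big)\Big(1+\frac{\lambda(n-\frac12)}{1-\lambda(n+\frac12)}\Big)\Big]\longrightarrow\frac a{1-a}\qquad(n\to\infty).$$
Applying (7) to the network without the first relay shows that the perfect path achieves
$$\lambda\Big[1+\sum_{t=1}^n\Big(1+\frac{\lambda t}{1-\lambda(n+1)}\Big)\Big]\longrightarrow\frac{a(1-a/2)}{1-a}.$$
The limiting ratio $1-a/2$ tends to $1/2$ as $a\to1$.

*Part 3.* Define $S_0=0$ and $S_i=T_i+\mathbf ES_{M_i}$. Take $\gamma_i=S_i+CT_i$ and $\eta=C\varphi(\bar x)$, where $\bar x=\max_ex_e$. Since the $T_i$ are distinct, we can choose $C\ge0$, depending only on the channels, so that
$$\beta_{i+1}-\beta_i\ge T_N(T_{i+1}-T_i),\qquad 0\le i<N. \tag{15}$$

In a cascade, the particles with $z_k>y$ cross some set $I\subseteq\{m,\dots,j-1\}$ of cuts, each once. With $\Delta_I=\sum_{i\in I}(T_{i+1}-T_i)$, the fall in $\Gamma_y$ is
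$$W_y\Delta_I-\tfrac12\Delta_I^2+\sum_{i\in I}(\beta_{i+1}-\beta_i).$$
By (15), this expression is nondecreasing in $I$. It is therefore at most its value on the full set, which is
$$(W_y+C-T_j)(T_j-T_m)+S_j-S_m .$$
This has mean $W_y+C$. No particle has $z_k>\bar x$, so (14) gives slack at least $-\eta$.

By (13), and by (3) at $x=\bar x$,
$$\theta'-\eta=\theta-C\bar x-\sum_e\nu_e\big(g_e-\varphi(x_e)S_{i_e}\big).$$
The difference $g_e-\varphi(x_e)S_{i_e}$ is the expected sum of $T_i[\varphi(w_e/T_i)-\varphi(x_e)]$ along the chain from $i_e$. By concavity, each term is at most $w_e/(1-\rho(x_e))$. There are $\tau_e$ terms on average, and $1-\rho(x_e)\ge1-\rho+\nu_e\tau_e$. So type $e$ contributes at most $w_e$ to the sum. There are fewer than $2N$ entry types, and $\bar x\le\max_uc_u$. We may take $C_0=C+2N$. ∎

By separation, part 3 says that any achievable vector of mean backlogs is matched by a mixture of index policies to within $C_0$ packets per user. This holds however close $\rho$ is to $1$.

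The relay choice in part 2 is uncoded. We next show that coding itself can matter in an unordered network. The construction uses the familiar device of decoding an XOR from an overheard packet [19].

**Theorem 7.** There is a network of six SUs, two of them sources, and a weight vector with the following property. For all positive source rates with $\rho<1$, a protocol that uses XORs has strictly smaller weighted delay than the best uncoded protocol.

*Proof.* Let $R_1=\{0\}$, $R_4=\{2,3\}$ and $R_6=\{5\}$. For the remaining users, take the two listed outcomes with equal probability:
$$R_2\in\{\{0\},\emptyset\},\qquad R_3\in\{\{1\},\emptyset\},\qquad R_5\in\{\{4\},\{3,4\}\}.$$
Then $(T_1,\dots,T_6)=(1,2,3,3,4,5)$. The sources are users $5$ and $6$, with $c_5=2$ and $c_6=5$. Their entry indices are $1/2$ and $1$.

Write $\psi_w(t)=t\varphi(w/t)$ and $\delta=5\lambda_6/(1-5\lambda_6)>0$. For $t\le2w$,
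$$\psi_w(t)=w+(\varphi(1)-1)t-\delta\,(t-w)^+ .$$
From (4),
$$g(w,1)=\psi_w(1),\qquad g(w,2)=2\psi_w(2),$$
$$g(w,3)=2\psi_w(3)+\psi_w(1),\qquad g(w,4)=\psi_w(3)+2\psi_w(2).$$
The difference $\delta_w=g(w,4)-g(w,3)=2\psi_w(2)-\psi_w(1)-\psi_w(3)$ satisfies $\delta_5=0$ and $\delta_2=\delta$. So packets of user 6 are indifferent between nodes 3 and 4, while packets of user 5 prefer node 3.

*Uncoded protocols.* An uncoded transmission from $j$ moves at most one packet, from a position $i\le j$ to $M_j\wedge i$. For $i<j$, we have $F_{j,i}=\psi(w,i)$ except in four cases:
$$F_{2,1}=F_{3,2}=\tfrac12\psi_w(1),\qquad F_{4,3}=\delta_w,\qquad F_{5,4}=\psi_w(3)-\tfrac12\delta_w .$$
All of these are nonnegative for $w\in\{2,5\}$, since $\delta_w/2\le\psi_w(2)\le\psi_w(3)$. Step 2 of Lemma 5 holds in every network, so $\sigma\ge0$. By (9), Lemma 1 and Theorem 2, the uncoded optimum is exactly $\theta(\mathbf c)$.

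*A coded protocol.* Follow the index policy with one exception. Suppose it selects a packet $X$ of user 6 at position 5 while a packet $Y$ of user 5 has position 4. Then node 5 sends $X\oplus Y$.

Node 4 holds $Y$ and decodes $X$. Record $X$ at position 4. If node 3 received the word, also record $Y$ at position 3. In the next slot $X$ has the unique largest index, so node 4 sends it and node 3 overhears it. Node 3 therefore recovers $Y$ before it can be asked to send it, and the recorded positions are valid.

Because $T_3=T_4$ and $\delta_5=0$, the move of $X$ has zero slack. The move of $Y$ changes no pair term and lowers $J$ by $\delta$ with probability $1/2$. Thus $\sigma=-\delta/2$ in XOR slots, and $\sigma=0$ otherwise.

By (9) and Foster's criterion, the recorded state is positive recurrent. An XOR state is reachable from the empty state: $Y$ arrives and is heard only by node 4, while $X$ arrives and then moves to node 5. XOR slots therefore have a positive frequency $\xi$. Summing (9) bounds the average cost by $\theta(\mathbf c)-\xi\delta/2<\theta(\mathbf c)$. ∎

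## VI. Numerical Results

We evaluate (7) on the channel used in [3]. Its success probabilities are $0.3$ from the PU to the destination, $0.4$ from the PU to the SU, and $0.8$ from the SU to the destination. Take $\lambda_p=\lambda_s=0.2$, where $s$ denotes the SU. Then $T_1=1.25$, $T_2\approx2.33$ and $\rho\approx0.716$. To two decimals, the delay region is
$$D_p\ge3.70,\qquad D_s\ge3.41,\qquad D_p+D_s\ge10.42 .$$
The first two bounds agree with the expressions of [3] at $p_a=1$, with $p_q=0$ and $p_q=1$ respectively. At $p_a=1$ and $p_q=1/2$, those expressions give $(D_p,D_s)\approx(5.8,15.3)$. The smallest SU delay compatible with the same PU delay is about $4.6$.

Theorem 3 also measures the cost of primary priority. If both users are treated as SUs, the smallest sum of delays falls from $10.42$ to $7.56$. The smallest delay of the former PU also falls, from $3.70$ to $3.24$. Rule (P) forces that user's new packets ahead of its own relayed packets, which are closer to delivery.

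## VII. Conclusion

We determined the average delay region of ordered cooperative erasure networks with a common destination, one transmitter per slot, ideal feedback and at most one PU. In these networks it is optimal to let the best placed holder of a packet take it over and, subject to primary priority, to serve packets by weight divided by expected transmission count. Queue-dependent admission and network coding add nothing.

Without the ordering, both the choice of relay and coding can improve on this rule. The improvement is at most a factor of two, and it is a bounded number of packets when the transmission counts are distinct. The exact region of a general unordered network at loads that violate (B) remains open. Theorem 7 shows that its description will have to account for coding.
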